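\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\St}{\mathbf{S}}

\title{On the limits of nonlocal stabilization by starting control
for the normal equation generated from the Helmholtz system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normal parabolic equation associated with the 3D Helmholtz
system on the torus. Its stabilization by a starting control $-\lambda u$,
due to Fursikov and Osipova, rests on a lower bound of order $\e^{-18t}$ for
the enstrophy production along the heat flow of a localized field $u$. We
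find the sharp form of this bound. For fields of unit $L_2$ norm supported in
a ball of radius $\rho\le1$ the best possible bound is
$c\rho^{21/2}\e^{-4t}$. It is attained, up to the constant $c$, by an explicit
field whose enstrophy production is a series with nonnegative terms. We deduce
that one localized control $-\lambda u$ can bring all data from a bounded
subset of $H^{1/2}$ into any neighborhood of any given state at any given
time. We also determine what is lost by omitting feedback. For such data, the
cost of reaching the $\varepsilon$-neighborhood of zero at time $T$ is
$1/\varepsilon$ for controls $-\lambda u$, and
$\exp(\kappa\sqrt{T^{-1}\ln(1/\varepsilon)})$ for general controls supported
in a parallelepiped, both up to powers of $\ln(1/\varepsilon)$. The constant
$\kappa$ is explicit. These control results concern the normal equation only.
\end{abstract}

\section{Introduction}

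This paper belongs to the theory of nonlocal stabilization for equations of
hydrodynamic type, in which no smallness of the initial datum is assumed. For
the 3D Navier--Stokes system on the torus $\T=(\R/2\pi\mathbb Z)^3$, nonlocal
controllability by a time-dependent force acting in a subdomain was proved in
\cite{FI}. A starting control is a more restricted tool, since it changes the
state only once. Fursikov proposed to study such controls first for the
normal parabolic equation (NPE) \cite{F4}. One obtains it from the Helmholtz
system for the vorticity by keeping only the component of the nonlinear term
that is parallel in $L_2$ to the solution:
\begin{equation}\label{npe}
\partial_ty-\Delta y-\Phi(y)y=0,\qquad \operatorname{div}y=0,\qquad
y|_{t=0}=y_0+u_0,
\end{equation}
where
\begin{equation}\label{PsiPhi}
\Psi(y)=\int_{\T}(y,\nabla)\curl^{-1}y\cdot y\,dx,\qquad
\Phi(y)=\frac{\Psi(y)}{\|y\|_{L_2}^2},\qquad\Phi(0)=0.
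\end{equation}
The functional $\Psi$ is the enstrophy production. Solutions of \eqref{npe}
may blow up. The stabilization problem asks, for an arbitrary datum $y_0$, for
a control $u_0$ supported in a given parallelepiped $D$ such that the solution
is global and decays like $\e^{-t}$.

The analogous problem for the Burgers equation was treated in
\cite{F5,FSh}. For \eqref{npe} it was solved by Fursikov and Shatina
\cite{FSh18} with a control $u_0=Fy_0-\lambda u$. The feedback term $Fy_0$
removes the Fourier modes with $|k|^2<18$, and $u$ is a fixed field supported
in $D$ that satisfies
\begin{equation}\label{old}
\Psi(\St(t)u)>3\beta\e^{-18t}\qquad\forall t\ge0
\end{equation}
with some $\beta>0$. Here $\St(t)$ is the heat semigroup. The proof of
\eqref{old} is the main part of \cite{FSh18}. Fursikov and Osipova \cite{FO}
then showed that the term $Fy_0$ can be omitted. They use \eqref{old} to make
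the nonlinear term dissipative on a finite interval $(0,T)$. Their threshold
for $\lambda$ contains the factor $\e^{15T}$ and is cubic in
$\|y_0\|_{H^{1/2}}$. We know of no later improvement of \eqref{old}.

Our aim is to find how far these results can be improved. We answer three
questions.

\emph{What is the best estimate of the form \eqref{old}?} For fields of unit
norm supported in a ball of radius $\rho\le1$ it is
\begin{equation}\label{new}
\Psi(\St(t)u)\ge c\,\rho^{21/2}\e^{-4t}\qquad\forall t\ge0,
\end{equation}
and neither exponent can be lowered (Theorem \ref{thA}). The proof does not
use \eqref{old}. It comes from a matrix $M$ with the following property: for
every smooth $\phi$ whose Fourier coefficients are nonnegative and depend only
on $|k|$, the number $\Psi(\curl(M\nabla\phi))$ is given by a series with
nonnegative terms.

\emph{What can a control $-\lambda u$ achieve?} For data in $H^{1/2}$ it makes
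the nonlinear term dissipative for all $t\ge0$ once
$\lambda\ge C\rho^{-7/2}\|y_0\|_{H^{1/2}}$. This threshold is sharp in order
among controls that depend only on the norm of $y_0$ (Theorem \ref{thB}). With
a suitable $u$, the control brings a whole ball of data arbitrarily close to
any prescribed state at any prescribed time (Theorem \ref{thC}).

\emph{What is lost by omitting $Fy_0$?} Controls $-\lambda u$ cannot give
decay faster than $\e^{-t}$ for all data, and they need size about
$1/\varepsilon$ to reach accuracy $\varepsilon$. With feedback, the decay
$\e^{-\sigma t}$ costs $\exp(\kappa\sqrt\sigma+O(\ln\sigma))$, and the cost of
accuracy $\varepsilon$ is smaller than any power of $1/\varepsilon$. We
compute $\kappa$ in terms of the sides of $D$ (Theorem \ref{thD}).

For linear equations, growth of the type $\e^{C\sqrt\sigma}$ is familiar from
spectral inequalities \cite{JL,CL}. An upper bound of the type
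$\exp(C\sqrt{\ln(1/\varepsilon)})$ for impulse control of the heat equation
was proved in \cite{PWX}. Theorem \ref{thD} gives the exact constant, and it
does so for an equation in which so large a control could itself cause
blow-up.

We do not stabilize the full Helmholtz system. Proposition \ref{helm} shows
that the sharp dissipativity estimate of Theorem \ref{thB} fails for every
global smooth solution of that system.

Section 2 collects the facts about NPE that we need. Section 3 contains the
proof of \eqref{new} and of its sharpness. Controls without feedback are
studied in Section 4, and the cost of control in Section 5.

\section{The normal parabolic equation and its functionals}

\subsection{Notation and the formula for solutions}

The measure on $\T$ is normalized to have total mass one, which does not
change $\Phi$. We denote by $V^s$ the space of real divergence-free fields
with zero mean and finite norm
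\[
\|w\|_s^2=\sum_{k\ne0}|k|^{2s}|\hat w(k)|^2,
\]
and put $\|w\|=\|w\|_0$ and $\|w\|_W=\sum_k|\hat w(k)|$. The subspace of $V^0$
spanned by the modes with $|k|^2<n$ is $H_n$, and $\Pi_n$ is the orthogonal
projection onto it. The closed ball of radius $\rho$ about the origin is
$B_\rho$. The letters $c,C$ denote positive constants, which are absolute
unless some data have been fixed.

The functional $\Phi$ satisfies $\Phi(\lambda w)=\lambda\Phi(w)$ for all real
$\lambda$. Put
\[
I(t;w)=\int_0^t\Phi(\St(\tau)w)\,d\tau .
\]
We use the following result of \cite{F4}, see also \cite[Section 2]{FO}. The
solution of NPE with initial value $w\in V^0$ is
\begin{equation}\label{formula}
y(t;w)=\frac{\St(t)w}{1-I(t;w)},
\end{equation}
and it exists as long as the denominator stays positive.

Below, $\sum'$ denotes the sum over all ordered triples of nonzero vectors
$k,l,m\in\mathbb Z^3$ with $k+l+m=0$. For such a triple the number
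$\Sigma=|k|^2+|l|^2+|m|^2$ is even and at least $3$. Hence
\begin{equation}\label{four}
\Sigma\ge4 .
\end{equation}
Let $v=\curl^{-1}\omega$, so that
$\hat v(m)=\ii m\times\hat\omega(m)/|m|^2$. Then
\begin{equation}\label{Psi1}
\Psi(\omega)=-{\sum}'\,\frac{(\hat\omega(k)\cdot m)\,
\big((m\times\hat\omega(m))\cdot\hat\omega(l)\big)}{|m|^2}.
\end{equation}
Since $\curl((v,\nabla)v)=(v,\nabla)\omega-(\omega,\nabla)v$ and
$\Delta v=-\curl\omega$, we also have
\begin{equation}\label{Psi2}
\Psi(\omega)=\int_{\T}(v,\nabla)v\cdot\Delta v\,dx
=\frac\ii2{\sum}'(\hat v(m)\cdot k)(\hat v(k)\cdot\hat v(l))(|k|^2-|l|^2).
\end{equation}
In the last step we symmetrized in $k,l$ and used
$\hat v(m)\cdot l=-\hat v(m)\cdot k$.

Thus $\Psi$ is invariant under translations and under
$\omega(x)\mapsto\omega(-x)$. It is also invariant under
$v(x)\mapsto Gv(G^{\top}x)$ for $G\in\mathcal G$, where $\mathcal G$ is the
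group of signed permutation matrices.

\subsection{Estimates of the functionals $\Psi$ and $\Phi$}

Let $\Psi(w_1,w_2,w_3)$ be the \emph{symmetric} trilinear form with
$\Psi(w,w,w)=\Psi(w)$. The embedding $H^{1/2}\subset L_3$ and formula
\eqref{Psi1} give, respectively,
\begin{equation}\label{tri}
|\Psi(w_1,w_2,w_3)|\le C\prod_j\|w_j\|_{1/2},\qquad
|\Psi(w_1,w_2,w_3)|\le\|w_1\|_W\|w_2\|\,\|w_3\|.
\end{equation}
In particular $|\Phi(w)|\le\|w\|_W$. By \eqref{four} and \eqref{Psi1},
\begin{equation}\label{late}
|\Psi(\St(t)w_1,\St(t)w_2,\St(t)w_3)|\le C\e^{-4t}\prod_j\|w_j\|,
\qquad t\ge1/2 .
\end{equation}

\begin{lemma}\label{holder}
For all $w_1,w_2\in V^0$,
\[
\int_0^\infty|\Phi(\St(t)w_1)-\Phi(\St(t)w_2)|\,dt
\le C\|w_1-w_2\|^{1/7}(\|w_1\|+\|w_2\|)^{6/7}.
\]
In particular $|I(t;w)|\le C\|w\|$.
\end{lemma}

\begin{proof}
Let $a,b\in V^{7/4}$, $\|a\|\ge\|b\|$, $a\ne0$, and put
$X=\|a\|_{7/4}+\|b\|_{7/4}$. By \eqref{tri} and the interpolation inequality
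$\|w\|_{1/2}\le\|w\|^{5/7}\|w\|_{7/4}^{2/7}$,
\begin{align*}
|\Phi(a)-\Phi(b)|&\le\frac{|\Psi(a)-\Psi(b)|}{\|a\|^2}
+|\Phi(b)|\,\frac{\|a\|^2-\|b\|^2}{\|a\|^2}\\
&\le CX^{6/7}\left(\frac{\|a-b\|^{5/7}}{\|a\|^{4/7}}
+\frac{\|a-b\|}{\|a\|^{6/7}}\right)\le CX^{6/7}\|a-b\|^{1/7},
\end{align*}
because $\|a-b\|\le2\|a\|$. It remains to use
$\|\St(t)w\|_{7/4}\le Ct^{-7/8}\e^{-t/2}\|w\|$ and to integrate in $t$.
\end{proof}

\begin{lemma}\label{robust}
Let $\|u\|_3=1$, $0<b\le1$ and $0<T\le\infty$. Suppose that
\begin{equation}\label{hyp}
\Psi(u)\ge b,\qquad I(t;u)\ge b\min\{t,1\}\quad(0\le t<T).
\end{equation}
If $\lambda>0$ and $\lambda\ge Cb^{-14}\|y_0\|_{1/2}$, then
\[
-I(t;y_0-\lambda u)\ge\tfrac18\lambda b\min\{t,1\}\qquad(0\le t<T).
\]
If $\Psi(u)\ge b_0$ with $0<b_0\le1$, and $\Psi(\St(t)u)\ge0$ for all $t$,
then \eqref{hyp} holds with $T=\infty$ and $b=cb_0^2$.
\end{lemma}

\begin{proof}
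Put $z=-y_0/\lambda$, so that $-I(t;y_0-\lambda u)=\lambda I(t;u+z)$. We have
$\|\St(t)(u+z)-u\|_{1/2}\le t+\|z\|_{1/2}$. By \eqref{tri}, for
$t\le\tau:=cb$ this gives $\Psi(\St(t)(u+z))\ge b/2$, and so
$\Phi(\St(t)(u+z))\ge b/8$. For $t\ge\tau$, Lemma \ref{holder} gives
\[
I(t;u+z)\ge b\min\{t,1\}-C\|z\|^{1/7}\ge\tfrac12b\min\{t,1\},
\]
since $C\|z\|^{1/7}\le b\tau/2$ by the condition on $\lambda$. The last
assertion follows from the bound for $t\le\tau$, applied with $z=0$ and
$b_0$ in place of $b$.
\end{proof}

\section{The sharp form of the main estimate}

\subsection{Formulation of the result}

Fix a nonnegative radial function $\varphi\in C^\infty(\R^3)$ supported in
$B_1$ whose Fourier transform $\eta(|\xi|)$ is strictly positive, with
$\eta(0)=1$. One can take a multiple of $\e^{-|x|^2}(\varphi_0*\varphi_0)$,
where $\varphi_0\ge0$ is a radial bump supported in $B_{1/2}$. Note that
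$\eta\le1$ and that $\eta$ decreases faster than any power.

For a real $3\times3$ matrix $N$ and a rapidly decreasing real function $h$,
put
\[
\omega[N,h]=\curl(N\nabla\phi),\qquad
\phi(x)=\sum_{k\ne0}h(|k|)\e^{\ii k\cdot x}.
\]
The Fourier coefficients of $\omega[N,h]$ are $-h(|k|)\,k\times Nk$. If
$h(|\xi|)$ is the Fourier transform of a function supported in $B_\rho$,
$\rho\le1$, then $\omega[N,h]$ is supported in $B_\rho$ by the Poisson
summation formula. We set
\begin{equation}\label{M}
M=\begin{pmatrix}-8&-9&1\\-9&8&-2\\-1&2&0\end{pmatrix},\qquad
u_\rho=\frac{\omega[M,\eta(\rho\,\cdot)]}{\|\omega[M,\eta(\rho\,\cdot)]\|},
\end{equation}
and $E(t)=(1+t^{-6})\e^{-4t}$.

\begin{theorem}\label{thA}
Let $0<\rho\le1$.

{\rm(a)} The field $u_\rho$ is smooth, is supported in $B_\rho$, has unit
norm, and satisfies
\begin{equation}\label{lower}
\Psi(\St(t)u_\rho)\ge c\rho^{21/2}E(t+\rho^2)\qquad\forall t\ge0.
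\end{equation}

{\rm(b)} Every $u\in V^0$ supported in $B_\rho$ satisfies
\begin{equation}\label{upper}
|\Psi(\St(t)u)|\le C\rho^{21/2}E(t)\|u\|^3\qquad\forall t>0.
\end{equation}
\end{theorem}

So an estimate $\Psi(\St(t)u)\ge\beta\e^{-\gamma t}$ with $\beta>0$ is possible
exactly when $\gamma\ge4$. For each such $\gamma$, the best $\beta$ for unit
fields supported in $B_\rho$ has order $\rho^{21/2}$. Moreover, the single
field $u_\rho$ is extremal up to a constant factor at all times
$t\ge\rho^2$.

\subsection{An identity for the enstrophy production}

\begin{lemma}\label{inv}
Let $K(p,N)$ be a quadratic form in $p\in\R^3$ that depends linearly on the
matrix $N$. Suppose that $K(Gp,GNG^\top)=K(p,N)$ for $G\in\mathcal G$ and that
$K(p,\mathrm{Id})=0$. Then, for some numbers $\alpha_1,\alpha_2$,
\begin{equation}\label{invform}
K(p,N)=\alpha_1\Big(\sum_ip_i^2N_{ii}-\tfrac13|p|^2\operatorname{tr}N\Big)
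+\alpha_2\sum_{i\ne j}p_ip_jN_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Invariance under changes of sign leaves only the monomials $p_i^2N_{ii}$,
$p_i^2N_{jj}$ and $p_ip_jN_{ij}$, $i\ne j$. Invariance under permutations
leaves one coefficient for each of these three types. The condition at
$N=\mathrm{Id}$ eliminates one of them.
\end{proof}

\begin{proposition}\label{identity}
For the matrix \eqref{M} and every rapidly decreasing real function $h$,
\begin{equation}\label{id}
\Psi(\omega[M,h])=3\,{\sum}'\,
\frac{|k\times l|^2(|k|^2-|l|^2)^2}{|m|^2}\,h(|k|)h(|l|)h(|m|).
\end{equation}
\end{proposition}

For example, $h(r)=\e^{-tr^2}$ gives $144\e^{-4t}+960\e^{-6t}+\dots$. The
proof averages over orientations, as is customary in the theory of isotropic
turbulence. The symmetry of the lattice then allows one matrix to reproduce
the average.

\begin{proof}
Denote the sum in \eqref{id} by $Q$, and put $\mathcal F(N)=\Psi(\omega[N,h])$.
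Let $P_k$ be the orthogonal projection onto $k^\perp$. The velocity of
$\omega[N,h]$ has Fourier coefficients $\ii h(|k|)P_kNk$. Hence, by
\eqref{Psi2},
\begin{equation}\label{FN}
\mathcal F(N)=\frac12{\sum}'(P_mNm\cdot k)(P_kNk\cdot P_lNl)(|k|^2-|l|^2)\,
h(|k|)h(|l|)h(|m|).
\end{equation}
This cubic form satisfies $\mathcal F(GNG^\top)=\mathcal F(N)$ for
$G\in\mathcal G$, and it does not change when a multiple of $\mathrm{Id}$ is
added to $N$.

Let $J_p$ be the matrix of the map $k\mapsto p\times k$. Then
$GJ_pG^\top=(\det G)J_{Gp}$. Denote by $K(p,N)$ the part of
$\mathcal F(J_p+N)$ that is quadratic in $p$ and linear in $N$. It satisfies
the conditions of Lemma \ref{inv}.

\emph{Step 1: an average of $K$.} Let $p$ be a standard Gaussian vector in
$\R^3$. By \eqref{invform},
\[
\mathbb E\,K(p,p\otimes p)=\alpha_1(9-5)+6\alpha_2=4\alpha_1+6\alpha_2 .
\]
We compute the same mean from \eqref{FN}. Fix a triple, and put
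$\nu=k\times l=m\times k$ and $k'=P_mk$. We have
$P_k(J_p+p\otimes p)k=p\times k+(p\cdot k)P_kp$. The part of
$(P_mNm\cdot k)(P_kNk\cdot P_lNl)$ that contributes to $K$ is obtained by
taking the second summand in exactly one of the positions $m,k,l$. This gives
the three terms
\begin{gather*}
X_1=(p\cdot m)(p\cdot k')\big(|p|^2\,k\cdot l-(p\cdot k)(p\cdot l)\big),\\
X_2=\frac{(p\cdot\nu)^2(p\cdot k)^2}{|k|^2},\qquad
X_3=-\frac{(p\cdot\nu)^2(p\cdot l)^2}{|l|^2}.
\end{gather*}
Since $\nu$ is orthogonal to $k$ and $l$, we have
$\mathbb EX_2=|\nu|^2=-\mathbb EX_3$. Next, $m\cdot k'=0$ and
$k'\cdot k=-k'\cdot l=|\nu|^2/|m|^2$. The formula for fourth Gaussian moments
therefore gives
\[
\mathbb EX_1=-(m\cdot k)(k'\cdot l)-(m\cdot l)(k'\cdot k)
=-\frac{|\nu|^2}{|m|^2}(|k|^2-|l|^2).
\]
Substituting into \eqref{FN}, we obtain
\begin{equation}\label{mean}
4\alpha_1+6\alpha_2=-Q/2 .
\end{equation}

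\emph{Step 2: the matrix $M$.} We have $M=J_a+A$, where
\[
a=(2,1,0),\qquad A=\begin{pmatrix}-8&-9&0\\-9&8&0\\0&0&0\end{pmatrix}.
\]
The rotation by $\pi$ about the $x_3$-axis takes $(a,A)$ to $(-a,A)$. So the
terms of $\mathcal F(J_a+A)$ of odd degree in $a$ contribute nothing. The
rotation by $\pi/2$ about the same axis takes $A$ to $-A$, so
$\mathcal F(A)=0$. Hence, by \eqref{invform} and \eqref{mean},
\[
\mathcal F(M)=K(a,A)=-24\alpha_1-36\alpha_2=3Q.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound}

The function $|\xi\times M\xi|^2$ is homogeneous of degree $4$ and is positive
at $\xi=(1,0,0)$. Comparison with an integral gives
$c\rho^{-7}\le\|\omega[M,\eta(\rho\,\cdot)]\|^2\le C\rho^{-7}$. So
$\St(t)u_\rho$ equals $\omega[M,h]$, with $h(r)=\eta(\rho r)\e^{-tr^2}$, times
a positive factor of order $\rho^{7/2}$. All terms in \eqref{id} are
nonnegative, and we may discard any of them. Put $\tau=t+\rho^2$.

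If $\tau\ge1$, we keep a triple with $|k|^2=2$ and $|l|=|m|=1$. It contributes
at least $c\e^{-4t}$.

If $\tau\le1$, we keep the triples with $|k|,|l|,|m|\le2\tau^{-1/2}$. For them
all three values of $h$ are bounded below by a positive constant. The kernel
in \eqref{id} is homogeneous of degree $6$ in $(k,l)\in\R^6$, is positive
almost everywhere, and is positive on the triple used above. Comparison with
an integral shows that these terms contribute at least $c\tau^{-6}$.

This proves \eqref{lower}.\qed

\medskip
Since $h(r)\le C(1+\tau r^2)^{-10}$, we also have, for all $t\ge0$,
\begin{equation}\label{norms}
\|\St(t)u_\rho\|_{1/2}\le\frac{C\rho^{7/2}}{(t+\rho^2)^{2}},\qquad
\|\St(t)u_\rho\|_W\le\frac{C\rho^{7/2}}{(t+\rho^2)^{5/2}}.
\end{equation}

\subsection{Proof of the upper bound}

Let $\|u\|=1$ and fix $t>0$. Regard $u$ as a compactly supported
divergence-free field on $\R^3$. The function
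$\hat u(\xi)=(2\pi)^{-3}\int_{\R^3}u\,\e^{-\ii\xi\cdot x}dx$ is entire and
satisfies $\xi\cdot\hat u(\xi)=0$. In particular $\hat u(0)=0$. For real
$\theta$ put
\[
f(\theta)=\Psi\Big(\sum_{k\ne0}\hat u(\theta k)\,\e^{-t|k|^2}\e^{\ii k\cdot x}\Big),
\]
so that $f(1)=\Psi(\St(t)u)$. Since $\|u\|_{L_1}\le C\rho^{3/2}$,
\begin{equation}\label{deriv}
|\partial_\theta^j\hat u(\theta k)|\le C\rho^{3/2}(\rho|k|)^j .
\end{equation}
By \eqref{Psi1} and \eqref{four},
\[
|f^{(6)}(\theta)|\le C\rho^{21/2}{\sum}'\,\Sigma^3\e^{-t\Sigma}
\le C\rho^{21/2}E(t).
\]
Thus \eqref{upper} follows from Taylor's formula once we show that the
derivatives of $f$ of order at most $5$ vanish at zero. We have
$f(\theta)=O(\theta^3)$ because $\hat u(0)=0$. Also $f$ is even, because
$\Psi$ is invariant under $\omega(x)\mapsto\omega(-x)$. Only the coefficient
of $\theta^4$ remains.

Let $U_d$ be the homogeneous part of $\hat u$ of degree $d$. From
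$\xi\cdot U_d=0$ we get $(d+1)U_d=-\xi\times\curl_\xi U_d$. Hence
$U_1=\ii\xi\times p$ and $U_2=-\xi\times N\xi$, with a real vector $p$ and a
real matrix $N$. Put $\Theta=\sum_{k\ne0}\e^{-t|k|^2}\e^{\ii k\cdot x}$ and
$r_p=\curl(p\,\Theta)$. The coefficient of $\theta^4$ is
\[
\widetilde K(p,N)=3\Psi\big(r_p,r_p,\curl(N\nabla\Theta)\big).
\]
As a function of arbitrary $p$ and $N$, it satisfies the conditions of Lemma
\ref{inv}.

For $N=p\otimes p$ we have $\curl(N\nabla\Theta)=(p,\nabla)r_p$. So
$\widetilde K(p,p\otimes p)$ is the derivative of $\Psi(r_p)$ along a
translation, and it is zero. In \eqref{invform} the choice $p=(1,0,0)$ now
gives $\alpha_1=0$, and then $p=(1,1,0)$ gives $\alpha_2=0$. Therefore
$\widetilde K$ vanishes identically. Theorem \ref{thA} is proved.\qed

\subsection{Localized fields without low modes}

The freedom in the choice of $h$ in \eqref{id} lets us remove any number of
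low modes while keeping both the support and the sign.

\begin{lemma}\label{gn}
Fix $\rho\in(0,1]$. For every integer $n\ge2$ there is a smooth field
$g_n\in V^0$ supported in $B_\rho$ such that
\[
\|g_n\|_3=1,\qquad\Pi_ng_n=0,\qquad\Psi(g_n)\ge cn^{-20},
\]
and, for every $T>0$,
\begin{equation}\label{gnt}
\Psi(\St(t)g_n)\ge\e^{-C_T\sqrt{n\ln n}}\,\|\St(t)g_n\|^3\qquad(0\le t\le T).
\end{equation}
The constants do not depend on $n$.
\end{lemma}

\begin{proof}
Put
\[
h_t(r)=\e^{-tr^2}\,\eta(\rho r/n)^n\prod_{j=0}^{n-1}(r^2-j),\qquad
g_n=\frac{\omega[M,h_0]}{\|\omega[M,h_0]\|_3}.
\]
The factor $\eta(\rho r/n)^n$ corresponds to a convolution of $n$ functions
supported in $B_{\rho/n}$, and the product corresponds to a differential
operator. So $g_n$ is supported in $B_\rho$. On the lattice, $h_t(|k|)$ is
zero for $|k|^2<n$ and positive otherwise.

Let $H=h_t(r_*)$ be the maximum of $h_t$ on $[\sqrt n,\infty)$. Since
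$\eta(s)\le Cs^{-10}$, there is $L=L(\rho)\ge1$ such that
\[
\frac{h_t(r)}{h_t(n)}\le
\left(\frac{\eta(\rho r/n)}{\eta(\rho)}\cdot\frac{2r^2}{n^2}\right)^n
\le\Big(\frac{Ln}r\Big)^{8n}\qquad(r\ge n).
\]
Hence $r_*\le Ln$ and
\begin{equation}\label{gn1}
\|\omega[M,h_t]\|_3^2\le C\sum_k|k|^{10}h_t(|k|)^2\le Cn^{13}H^2 .
\end{equation}

Let $q=\lceil r_*/\sqrt2\,\rceil$, and consider the triple
\[
k=(q,-q,0),\qquad l=(0,q,-q-1),\qquad m=(-q,0,q+1).
\]
The kernel in \eqref{id} is at least $1$ on it, and the three lengths lie in
$[r_*,r_*+3]$. On this interval the product in $h_t$ increases. The factor
$\eta(\rho r/n)^n$ changes by a bounded ratio, because $\ln\eta$ is Lipschitz
on bounded sets. Thus $h_t\ge cH\e^{-15tr_*}$ on $[r_*,r_*+3]$. By \eqref{id}
and \eqref{gn1},
\[
\Psi(\St(t)g_n)\ge cn^{-20}\e^{-45tr_*}\|\St(t)g_n\|_3^3 .
\]
For $t=0$ this is the bound for $\Psi(g_n)$. Finally,
\[
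c^n\e^{-tn}\le h_t(\sqrt n)\le H\le(Ln)^{2n}\e^{-tr_*^2}.
\]
So $tr_*^2\le tn+Cn\ln n$, and $tr_*\le C_T\sqrt{n\ln n}$ for $t\le T$. This
gives \eqref{gnt}.
\end{proof}

\section{Starting control without the feedback term}

\subsection{Formulation of the results}

The first theorem gives versions of Lemma 3.1 and Theorem 3.3 of \cite{FO}
that hold on the whole half-line.

\begin{theorem}\label{thB}
Let $0<\rho\le1$.

{\rm(a)} Let $y_0\in V^{1/2}$, $\lambda>0$,
$\lambda\ge C\rho^{-7/2}\|y_0\|_{1/2}$, and $w=y_0-\lambda u_\rho$. Then the
solution $y(t;w)$ is global, and for all $t\ge0$
\begin{gather}
\Psi(\St(t)w)\le-c\lambda^3\rho^{21/2}\e^{-4t},\label{sign}\\
\|y(t;w)\|\le\frac{\|w\|\,\e^{-t}}{1+c\rho^{-3/2}\|w\|\min\{t,\rho^2\}}.
\label{decay}
\end{gather}

{\rm(b)} Let $u_0\in V^0$ be supported in $B_\rho$, and suppose that
$\Psi(\St(1)(y_0+u_0))\le0$ for all $y_0$ with $\|y_0\|_{1/2}\le R$. Then
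$\|u_0\|\ge c\rho^{-7/2}R$.
\end{theorem}

The second theorem shows that zero can be replaced by an arbitrary target.

\begin{theorem}\label{thC}
Let $0<\rho\le1$, $T>0$, $\varepsilon>0$ and $y_1\in V^0$. There exist a
smooth field $u\in V^0$ supported in $B_\rho$ and a number $\lambda_0$ with
the following property. For every $y_0\in V^{1/2}$ and every
$\lambda\ge\lambda_0(1+\|y_0\|_{1/2})$, the solution $y(t;y_0-\lambda u)$
exists on $[0,T]$ and
\[
\|y(T;y_0-\lambda u)-y_1\|<\varepsilon .
\]
\end{theorem}

\subsection{Proof of the stabilization result}

(a) Write $w=-\lambda(u_\rho+z)$. Then $\|z\|_{1/2}\le\delta\rho^{7/2}$, where
$\delta$ is a small absolute constant at our disposal. We claim that
\begin{equation}\label{pert}
|\Psi(\St(t)(u_\rho+z))-\Psi(\St(t)u_\rho)|\le C\delta\rho^{21/2}E(t+\rho^2).
\end{equation}
For $t\le1$ this follows from the first inequalities in \eqref{tri} and
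\eqref{norms}. For $t\ge1$ we apply \eqref{late} at time $t-1/2$ to the fields
$\St(1/2)u_\rho$ and $\St(1/2)z$, whose norms are at most $C\rho^{7/2}$ and
$\delta\rho^{7/2}$.

For small $\delta$, estimates \eqref{lower} and \eqref{pert} give
\[
-\Psi(\St(t)w)\ge c\lambda^3\rho^{21/2}E(t+\rho^2)\qquad\forall t\ge0,
\]
which implies \eqref{sign}. Since $\|\St(t)w\|\le\|w\|\le2\lambda$, it also
gives $-\Phi(\St(t)w)\ge c\rho^{-3/2}\|w\|$ for $t\le\rho^2$. Now
\eqref{decay} follows from \eqref{formula}.

(b) By homogeneity we may take $R=1$. Let $z_0=u_1/\|u_1\|_{1/2}$, where $u_1$
is the field \eqref{M} with $\rho=1$. Then $z=\St(1)z_0$ is an even function
of $x$, and $\Psi(z)>0$. Put $a=\St(1)u_0$ and $\delta=\rho^{7/2}\|u_0\|$. By
assumption,
\[
g(s)=\Psi(a)+3s\Psi(a,a,z)+3s^2\Psi(a,z,z)+s^3\Psi(z)\le0\qquad(|s|\le1).
\]

By \eqref{upper}, $|\Psi(a)|\le C\delta^3$. Since $z$ is even, $\Psi(a,z,z)$
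depends only on the even part of $a$. By \eqref{deriv} and $\hat u_0(0)=0$ we
have $|\hat u_0(k)+\hat u_0(-k)|\le C\delta|k|^2$, so
$|\Psi(a,z,z)|\le C\delta$. Thus the even part of the polynomial $g$ is
$O(\delta+\delta^3)$ on $[-1,1]$. As $g\le0$, the same bound holds for its odd
part $g_{\rm o}$. But $g_{\rm o}(1)-2g_{\rm o}(1/2)=\frac34\Psi(z)$, and
therefore $\delta\ge c$.\qed

\subsection{Proof of the controllability result: the first step}

We construct a smooth $w\in V^0$ supported in $B_\rho$ such that
\begin{equation}\label{step1}
\|\St(T)w-y_1\|<\frac\varepsilon2,\qquad
d(t):=1+\int_t^T\Phi(\St(\tau)w)\,d\tau\ge\frac12\quad(0\le t\le T).
\end{equation}
In other words, the solution $\St(t)w/d(t)$ of NPE starts from a localized
field and ends near $y_1$.

The fields $\St(T)\curl\psi$, with $\psi$ smooth and supported in $B_\rho$,
are dense in $V^0$. Indeed, if $f\in V^0$ is orthogonal to all of them, then
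the analytic field $\curl\St(T)f$ vanishes in $B_\rho$, and so $f=0$. Choose a
smooth $w_0\ne0$ in $V^0$, supported in $B_\rho$, with
$\|\St(T)w_0-y_1\|<\varepsilon/4$. For this field the function $d$ need not be
positive. We correct it by setting
\[
w=w_0+\mu_ng_n,\qquad a(t)=\St(t)w_0,\qquad b(t)=\mu_n\St(t)g_n,
\]
where $\mu_n>0$ is defined by $\|b(T)\|=\varepsilon/4$. The first condition in
\eqref{step1} then holds for every $n$.

We have $\Pi_nb=0$, $\|a(t)\|\ge\|a(T)\|>0$, and
$\|a-\Pi_na\|\le\|w_0-\Pi_nw_0\|\to0$. So for large $n$ we have
$|(a,b)|\le\frac12\|a\|\,\|b\|$ on $[0,T]$, and hence
$\|a+b\|^2\ge\frac34\|b\|^2$. Put $\Lambda=\|w_0\|_W$. From the identity
\[
\Psi(a+b)-\Psi(b)=\Psi(a,a+b,a+b)+\Psi(a,a+b,b)+\Psi(a,b,b)
\]
and the second inequality in \eqref{tri} we obtain
\begin{equation}\label{Philow}
\Phi(a+b)\ge\frac{\Psi(b)}{\|a+b\|^2}-4\Lambda\ge-4\Lambda .
\end{equation}

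Let $\delta=\min\{T,1/(8\Lambda)\}$. For $t\le T-\delta$ we have
$\|b(t)\|\ge\e^{n\delta}\varepsilon/4$, because $\Pi_nb=0$. For large $n$ this
gives $\|a+b\|\le2\|b\|$ and, by \eqref{gnt},
\[
\frac{\Psi(b)}{\|a+b\|^2}\ge\frac\varepsilon{16}\,
\e^{n\delta-C_T\sqrt{n\ln n}}>4\Lambda .
\]
So $\Phi(a+b)\ge0$ on $[0,T-\delta]$. Together with \eqref{Philow} this gives
$d(t)\ge1-4\Lambda\delta\ge1/2$, and \eqref{step1} is proved.

\subsection{Proof of the controllability result: the second step}

We now add a concentrated field, which erases the initial datum in a short
time. For small $s\in(0,\rho]$ put
\[
u=\mu u_s-w,\qquad\mu=\frac{d(0)}{I(T;u_s)},\qquad
a(t)=\mu\St(t)u_s,\qquad b(t)=-\St(t)w .
\]
By \eqref{lower} and \eqref{norms}, $I(T;u_s)$ has order $s^{1/2}$. So $\mu$
has order $s^{-1/2}$, and for every $K\ge1$
\begin{equation}\label{tail}
\int_{Ks^2}^\infty\|a(t)\|_W\,dt\le CK^{-3/2}.
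\end{equation}

Fix $K$ and let $s\to0$. On $[0,Ks^2]$ we have
\[
\Psi(a)\ge c_K\mu^3s^{-3/2},\qquad\|a\|_{1/2}\le C\mu s^{-1/2},\qquad
\|a\|^2\ge\frac{\Psi(a)}{\|a\|_W}\ge c_K\mu^2,
\]
while $b$ stays bounded in $V^{1/2}$. Hence, by \eqref{tri},
\begin{equation}\label{layer}
\Phi(a+b)=(1+o(1))\Phi(a)>0\quad\text{uniformly on }[0,Ks^2].
\end{equation}

Consider the integral of $|\Phi(a+b)-\Phi(a)-\Phi(b)|$, and fix
$\delta\in(0,T)$. Over $[0,Ks^2]$ the integral tends to zero by
\eqref{layer}. Over $[Ks^2,\delta]$ it is at most $C(K^{-3/2}+\delta)$, by
\eqref{tail} and the bound $|\Phi|\le\|\cdot\|_W$. Over $[\delta,T]$ it tends
to zero by Lemma \ref{holder}, because $\|a(\delta)\|\to0$. Since $K$ and
$\delta$ are arbitrary,
\[
I(t;u)=\mu I(t;u_s)-I(t;w)+o(1)=d(t)-\int_t^T\Phi(a(\tau))\,d\tau+o(1)
\]
uniformly on $[0,T]$.

Choose $K$ so that the right side of \eqref{tail} is below $1/8$. For small
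$s$ we get $I(t;u)\ge1/4$ on $[Ks^2,T]$. Together with \eqref{layer}, this
shows that $u/\|u\|_3$ satisfies \eqref{hyp} with some positive constant.
Moreover $I(T;u)\to1$ and $\St(T)u\to-\St(T)w$. We fix $s$ so small that, in
addition,
\[
\left\|-\frac{\St(T)u}{I(T;u)}-y_1\right\|<\frac{3\varepsilon}4 .
\]

By Lemma \ref{robust}, for large $\lambda_0$ the solution
$y(t;y_0-\lambda u)$ exists on $[0,T]$. By \eqref{formula},
\[
y(T;y_0-\lambda u)=-\frac{\St(T)(u-y_0/\lambda)}{1/\lambda+I(T;u-y_0/\lambda)}.
\]
By Lemma \ref{holder}, this tends to $-\St(T)u/I(T;u)$ as
$(1+\|y_0\|_{1/2})/\lambda\to0$. Theorem \ref{thC} is proved.\qed

\subsection{On the full Helmholtz system}

By \eqref{sign}, \eqref{formula} and Lemma \ref{holder}, the solutions in
Theorem \ref{thB}(a) satisfy $\Psi(y(t))\le-\beta\e^{-4t}$ for all $t$, with
some $\beta>0$. No choice of starting control gives this for the Helmholtz
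system. The reason is the first resonance in the expansion of Foias and Saut
\cite{FS}.

\begin{proposition}\label{helm}
Let $v$ be a global smooth solution of the unforced Navier--Stokes system on
$\T$ with unit viscosity and zero mean, and let $\omega=\curl v$. Then, as
$t\to\infty$, $\e^{4t}\Psi(\omega(t))$ tends either to $0$ or to $+\infty$.
\end{proposition}

\begin{proof}
Write the system as $\partial_tv-\Delta v+B(v)=0$, where $B(v)$ is the
divergence-free part of $(v,\nabla)v$. It is classical that
$\|v(t)\|_s=O(\e^{-t})$ for every $s$, see \cite{FS}. Duhamel's formula then
gives, in every $V^s$,
\[
v=\e^{-t}v_1+O(t\e^{-2t}),\qquad B(v)=\e^{-2t}b+O(t\e^{-3t}),
\]
where $-\Delta v_1=v_1$ and $b=B(v_1)$. Parallel wave vectors do not
interact, so $-\Delta b=2b$. By \eqref{Psi2} and $(B(v),v)=0$,
\[
\Psi(\omega)=(B(v),\Delta v+v)=-\e^{-2t}(b,v)+O(t^2\e^{-5t}).
\]
If $b=0$, the limit is zero. If $b\ne0$, then
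$\frac d{dt}\big(\e^{2t}(b,v)\big)\to-\|b\|^2$, and the limit is $+\infty$.
\end{proof}

\section{The cost of starting control}

\subsection{Formulation of the result}

After a translation, the control region is
$D=\prod_{j=1}^3[-\rho_j,\rho_j]$ with $0<\rho_j<\pi$. Put
\begin{equation}\label{kappa}
\gamma_j=2\ln\cot\frac{\rho_j}4,\qquad
\kappa=\sqrt{\gamma_1^2+\gamma_2^2+\gamma_3^2}.
\end{equation}
Fix $R>0$. By the cost of a control problem we mean
\[
\sup_{\|y_0\|_{1/2}\le R}\ \inf\|u_0\|,
\]
where the infimum is over the controls $u_0\in V^0$ supported in $D$ that
solve the problem for the datum $y_0$. We consider three costs:
\begin{itemize}
\item $\mathcal K(\sigma)$ is the cost of making $y(t;y_0+u_0)$ global with
$\|y(t)\|=O(\e^{-\sigma t})$.
\item $\mathcal K(T,\varepsilon)$ is the cost of making the solution exist on
$[0,T]$ with $\|y(T)\|\le\varepsilon$.
\item $\mathcal K_1(T,\varepsilon)$ is the cost of the same problem for
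controls $u_0=-\lambda u$, $\lambda\in\R$, minimized over the field $u$. Here
$u$ may depend on $T$ and $\varepsilon$, but only $\lambda$ may depend on
$y_0$.
\end{itemize}

\begin{theorem}\label{thD}
Fix $D$, $R$ and $T$. As $\sigma\to\infty$ and $\varepsilon\to0$,
\begin{align}
\ln\mathcal K(\sigma)&=\kappa\sqrt\sigma+O(\ln\sigma),\label{c1}\\
\ln\mathcal K(T,\varepsilon)&=\kappa\sqrt{T^{-1}\ln(1/\varepsilon)}
+O(\ln\ln(1/\varepsilon)),\label{c2}\\
\ln\mathcal K_1(T,\varepsilon)&=\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon)).
\label{c3}
\end{align}
The upper bounds in \eqref{c1} and \eqref{c2} are attained by controls
$Fy_0-\lambda u$, with a linear operator $F$ of finite rank. For every field
$u\in V^0$ there is a datum of norm $R$ for which no control $-\lambda u$
gives $\|y(t)\|=o(\e^{-t})$.
\end{theorem}

\subsection{Trigonometric polynomials on a parallelepiped}

We use two classical inequalities \cite{BE}. If $P$ is an algebraic polynomial
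of degree at most $j$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le j^2$ on
$[-1,1]$ (Markov), and $|P(s)|\le(|s|+\sqrt{s^2-1})^j$ for real $|s|\ge1$
(Chebyshev). The Euclidean norm in \eqref{kappa} appears for the same reason
as in the product formula of Bos and Levenberg \cite{BL} for algebraic
polynomials. As in \cite{FSh18}, the feedback operator is used to remove low
modes.

\begin{lemma}\label{spectral}
For all large integers $n$ the following holds.

{\rm(a)} There is $\psi_n\in H_n$ with $\|\psi_n\|=1$ and
$\|\psi_n\|_{L_2(D)}\le n^C\e^{-\kappa\sqrt n}$.

{\rm(b)} There is a linear operator $F_n:V^0\to V^{1/2}$ of finite rank such
that $F_ny_0$ is supported in $D$ and
\[
\Pi_n(y_0+F_ny_0)=0,\qquad\|F_ny_0\|_{1/2}\le n^C\e^{\kappa\sqrt n}\|y_0\|.
\]
\end{lemma}

\begin{proof}
Put $s_j(x)=\sin(x/2)/\sin(\rho_j/2)$. This function maps $[-\rho_j,\rho_j]$
onto $[-1,1]$, and
$s_j(\pi)+\sqrt{s_j(\pi)^2-1}=\cot(\rho_j/4)=\e^{\gamma_j/2}$.

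(a) Let $n_j=\lceil\gamma_j\sqrt n/\kappa\rceil-1$. Then $\sum n_j^2<n$ and
$\sum\gamma_jn_j\ge\kappa\sqrt n-C$. Let $p_j(x)=\mathsf T_{2n_j}(s_j(x))$,
where $\mathsf T_{2n_j}$ is the Chebyshev polynomial. Then $p_j$ is a
trigonometric polynomial of degree $n_j$. On $[-\rho_j,\rho_j]$ it satisfies
$|p_j|\le1$ and $|p_j'|\le Cn$, while $p_j(\pi)\ge\frac12\e^{\gamma_jn_j}$.

The field $\psi=\curl\big(0,0,p_1(x_1)p_2(x_2)p_3(x_3)\big)$ belongs to $H_n$
and is bounded by $Cn$ on $D$. The mean value theorem for $p_1$ on $[0,\pi]$
gives $\|\psi\|_{L_\infty}\ge c\e^{\kappa\sqrt n}$. Since
$\|\psi\|_{L_\infty}\le Cn^{3/4}\|\psi\|$, we can take
$\psi_n=\psi/\|\psi\|$.

(b) Let $q$ be a trigonometric polynomial of one variable of degree at most
$d$. Then $|q(x)|^2+|q(-x)|^2=P(s_j(x))$, where $P$ is a polynomial of degree
at most $4d$, nonnegative on $[-1,1]$. By Markov's inequality,
$\max_{[-1,1]}P\le C(1+d)^2\int_{-1}^1P\,ds$. Chebyshev's inequality then
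gives
\begin{equation}\label{remez}
\|q\|_{L_\infty}\le C(1+d)\,\e^{\gamma_jd}\,\|q\|_{L_2(-\rho_j,\rho_j)} .
\end{equation}

Orthonormalize $1,\e^{\ii x},\e^{-\ii x},\e^{2\ii x},\dots$ in
$L_2(-\rho_j,\rho_j)$, and call the result
$q^j_0,q^j_1,q^j_{-1},q^j_2,\dots$. The functions $q^j_r$ with $|r|\le d$ span
the polynomials of degree at most $d$. So a trigonometric polynomial $p$ on
$\T$ with spectrum in $\{|k|^2<n\}$ is a linear combination of the products
$q^1_{k_1}q^2_{k_2}q^3_{k_3}$ with $|k|^2<n$, and these are orthogonal in
$L_2(D)$. Since $\sum\gamma_j|k_j|\le\kappa|k|$, estimate \eqref{remez} yields
\begin{equation}\label{spec}
\|p\|_{L_2(\T)}\le X\|p\|_{L_2(D)},\qquad X=n^C\e^{\kappa\sqrt n}.
\end{equation}
Let $D'$ be the parallelepiped with half-sides $\rho_j-1/n$. Replacing $D$ by
$D'$ changes $\kappa$ by $O(1/n)$, so \eqref{spec} holds for $D'$ too, with a
larger $C$.

Define an operator on $H_n$ by
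$\Gamma\psi=\Pi_n\curl(\mathbf 1_{D'}\curl\psi)$. By \eqref{spec},
\[
(\Gamma\psi,\psi)=\|\curl\psi\|^2_{L_2(D')}\ge X^{-2}\|\psi\|^2 .
\]
So $\Gamma$ is invertible, and
$\|\curl\psi\|_{L_2(D')}\le X\|\Gamma\psi\|$.

Let $Z$ be the Fourier multiplier $\eta(|k|/n)$. It enlarges supports by at
most $1/n$, and its inverse on $H_n$ is bounded uniformly in $n$. Also
$\|Z\curl f\|_{1/2}\le Cn^{3/2}\|f\|_{L_2}$. Hence the operator
\[
F_ny_0=Z\curl(\mathbf 1_{D'}\curl\psi),\qquad
\psi=-\Gamma^{-1}Z^{-1}\Pi_ny_0,
\]
has the required properties.
\end{proof}

\subsection{Proof of the result on the cost: upper bounds}

Take the fields $g_n$ of Lemma \ref{gn} for a ball contained in $D$. By the
last assertion of Lemma \ref{robust}, they satisfy \eqref{hyp} with
$T=\infty$ and $b=cn^{-40}$. Consider the control
\[
u_0=F_ny_0-\lambda g_n,\qquad\lambda=Rn^{C}\e^{\kappa\sqrt n},
\]
with $C$ so large that Lemma \ref{robust} applies to the datum $y_0+F_ny_0$.
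Then $I(t;y_0+u_0)\le0$ for all $t$, and $\Pi_n(y_0+u_0)=0$. By
\eqref{formula} the solution is global, and
\begin{equation}\label{fast}
\|y(t)\|\le\|y_0+u_0\|\,\e^{-nt},\qquad\|u_0\|\le Rn^C\e^{\kappa\sqrt n}.
\end{equation}
The choice $n=\lceil\sigma\rceil$ gives the upper bound in \eqref{c1}.

Put $\ell=\sqrt{T^{-1}\ln(1/\varepsilon)}$ and take
$n=\lceil(\ell+\kappa/T)^2\rceil$. Then
$\e^{-nT}\le\varepsilon\e^{-2\kappa\ell}$ and $\sqrt n=\ell+O(1)$. So
\eqref{fast} gives $\|y(T)\|\le\varepsilon$ for small $\varepsilon$. This is
the upper bound in \eqref{c2}.

For \eqref{c3} take $n=\lceil2\ell^2\rceil$ and $u_0=-\lambda g_n$ with
$\lambda=n^{41}/\varepsilon$. For small $\varepsilon$, Lemma \ref{robust}
gives
\[
\|y(T)\|\le\frac{R+\lambda\e^{-nT}}{c\lambda n^{-40}}
\le C\Big(\frac{R\varepsilon}n+n^{40}\varepsilon^2\Big)\le\varepsilon .
\]
Since $\|g_n\|\le1$, the upper bound in \eqref{c3} follows.

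\subsection{Proof of the result on the cost: lower bounds}

By \eqref{formula} and Lemma \ref{holder}, as long as the solution exists,
\begin{equation}\label{back}
\|\St(t)(y_0+u_0)\|\le C(1+R+\|u_0\|)\,\|y(t)\| .
\end{equation}
Take $y_0=R\psi_n/\|\psi_n\|_{1/2}$. For every control supported in $D$, Lemma
\ref{spectral}(a) gives
\begin{equation}\label{test}
Rn^{-1/4}\le(y_0,\psi_n)\le\|\Pi_n(y_0+u_0)\|+n^C\e^{-\kappa\sqrt n}\|u_0\| .
\end{equation}

Let $n=\lceil\sigma\rceil$. If $\|y(t)\|=O(\e^{-\sigma t})$, then \eqref{back}
forces $\Pi_n(y_0+u_0)=0$. So \eqref{test} gives the lower bound in
\eqref{c1}.

Next let $n=\lfloor(\ell-\kappa/T)^2\rfloor$. For small $\varepsilon$ we have
$\varepsilon\e^{nT}\le\e^{-\kappa\sqrt n}$. If $\|y(T)\|\le\varepsilon$, then by
\eqref{back}
\[
\|\Pi_n(y_0+u_0)\|\le\e^{nT}\|\St(T)(y_0+u_0)\|
\le C\e^{-\kappa\sqrt n}(1+R+\|u_0\|).
\]
Now \eqref{test} gives $\|u_0\|\ge n^{-C}\e^{\kappa\sqrt n}$, which is the
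lower bound in \eqref{c2}.

Finally, let $u\in V^0$ be arbitrary. The space $H_2$ of modes with $|k|=1$
has dimension $12$. So it contains a field $y_0$ orthogonal to $u$ with
$\|y_0\|_{1/2}=\|y_0\|=R$. For every control $u_0=-\lambda u$ we have
$(\St(t)(y_0+u_0),y_0)=R^2\e^{-t}$. By \eqref{back},
\[
\|y(t)\|\ge\frac{cR\,\e^{-t}}{1+R+\|u_0\|}.
\]
This proves the lower bound in \eqref{c3} and the last assertion of Theorem
\ref{thD}.\qed

\end{document}
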